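# Short Proofs for the Streaming Chi-Square Test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Farrow, Li, Zaki and Lall showed that Pearson's chi-square statistic on $K$ bins can be estimated in $O(K^2\sqrt N\log N)$ space for continuous streams of length at most $N$. We give short proofs of their guarantees, for the same algorithms and the same sketch sizes. We compare the exact and estimated residuals before squaring them. The one-sample guarantee then follows from the triangle inequality, and the two-sample guarantee from a single identity.

On runs that do not reject early, the one-sample error is at most $0.0804$. The two-sample error on such runs is less than $0.045K$, provided that $K\ge10$ and the longer stream consists of $N\ge10^8K$ distinct values. The original bounds were $0.0812$ and about $0.048K$, the latter on a smaller range of parameters. On runs that reject early, we bound the exact statistic from below. We also prove the categorical lower bound directly, in a stronger form: a one-pass factor-2 approximation needs $\Omega(\min(K,\sqrt N))$ bits.

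**KEYWORDS:** data streams, chi-square test, quantile sketches, Pearson residuals

## 1 INTRODUCTION

When a data set is too large to keep, a statistical test has to be run on a summary of it. The chi-square test is awkward in this respect. It needs only $K$ bin counts, but suitable bins are often unknown until the data has gone by.

Farrow, Li, Zaki and Lall [3] solved this problem by keeping a quantile sketch, choosing the bins afterwards, and estimating the counts from the sketch. Their main result is that the statistic obtained in this way is accurate. It has a one-sample form [3, Theorem 4.2] and a two-sample form [3, Theorem 5.1].

Their proofs insert the count errors into the squared terms of the statistic and expand. With two samples, both the numerator and the denominator of each term are uncertain. This leads to two long calculations, one for each sign of the error, in which the fractions are brought to a common denominator and multiplied out.

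These calculations can be avoided by squaring last. Each term of the statistic is the square of a *residual* $a/\sqrt b$, and for $b,\hat b>0$,

$$
\frac{a}{\sqrt b}-\frac{\hat a}{\sqrt{\hat b}}
=\frac{a-\hat a}{\sqrt b}+\left(\sqrt{\frac{\hat b}{b}}-1\right)\frac{\hat a}{\sqrt{\hat b}}. \tag{1}
$$

The sketch controls $a-\hat a$ and $\hat b/b$. The algorithm's own stopping rule controls the estimated residual $\hat a/\sqrt{\hat b}$. Thus everything on the right is already bounded, and both signs of the error are handled together.

### 1.1 Contributions

Both algorithms of [3] reject at once, without producing an estimate, if some estimated count is far from its expected value. As in [3], the additive bounds concern the remaining runs.

- **One sample.** We prove an error bound of $0.0804$ for every stream and every $K$. We also show that an early rejection agrees with the exact test at every significance level $\alpha\ge0.001$.
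- **Two samples.** For stream lengths $N\ge M$, with no ties in the longer stream, we prove an error bound below $0.045K$ whenever $K\ge10$ and $N\ge10^8K$. This includes the range $N,M\ge10^{14}$, $10\le K\le1000$ treated in [3]. On that range our bound is below $0.4$ for every $K$.
- **Categorical data.** The remaining theorem of [3] is an $\Omega(\min(K,N/K))$ space bound for factor-2 approximation in one pass. We prove the stronger bound $\Omega(\min(K,\sqrt N))$ from an explicit pair of streams.

The error analysis uses only the definition of a quantile sketch. As in [3], the Greenwald–Khanna sketch is used to turn the accuracy parameter into a space bound.

**Organization:** Section 2 covers earlier work and Section 3 fixes notation. Sections 4, 5 and 6 contain the one-sample, two-sample and categorical proofs. Section 7 concludes.

## 2 RELATED WORK

The algorithms analyzed here, including their thresholds and sketch parameters, are due to Farrow et al. [3]. We know of no other proof of their guarantees. Their work follows that of Lall [7], who used quantile sketches for the Kolmogorov–Smirnov test. Recovering ranks from a quantile sketch is a known technique [4, 7], and we include a proof for completeness. Lebeda and Tětek [8] test identity under Kolmogorov distance in polylogarithmic space, but they assume independent samples and do not estimate the statistic of a given stream.

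Writing the chi-square statistic as the squared length of a vector of Pearson residuals is classical. For streams of equal length, the two-sample statistic is a multiple of the Le Cam divergence, whose square root is a metric; see Vajda [9]. Abdullah et al. [1] embed this divergence into squared Euclidean distance in order to sketch it when each count arrives in one piece. We share this Euclidean viewpoint but use neither result, and identity (1) also covers unequal lengths.

The lower bound in [3] is deduced from the Shift Invariant Theorem of Guha, Indyk and McGregor [5]. We borrow their idea that adding the same large count to both streams hides a difference between them. We combine it with the standard entropy proof of the one-way lower bound for the indexing problem, a bound found in [2, 6].

## 3 PROBLEM DEFINITION

Let $X_1\le\dots\le X_N$ be the items of a stream in sorted order. An *$\epsilon$-sketch* $Q$ answers a query $r\in\{1,\dots,N\}$ with an item $Q(r)=X_j$ such that $|j-r|\le\epsilon N$. Greenwald and Khanna [4] build such a sketch deterministically, in one pass and $O(\epsilon^{-1}\log(2+\epsilon N))$ words.

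Bins are intervals $[t_{i-1},t_i)$ for $1\le i\le K$. Throughout, $\chi^2$ is the exact statistic for the bins that the algorithm selects, and a hat marks a quantity computed from estimated counts. The exact test rejects when $\chi^2$ exceeds the critical value $\chi^2_{1-\alpha,d}$, where $\alpha$ is the significance level and $d$ is the number of degrees of freedom.

### 3.1 One-Sample Continuous

The stream is compared with a continuous distribution function $F$. The cut points are $t_i=F^{-1}(i/K)$, with $t_0=-\infty$ and $t_K=+\infty$. If bin $i$ contains $O_i$ items, then

$$
\chi^2=\sum_{i=1}^K z_i^2,\qquad z_i=\frac{O_i-N/K}{\sqrt{N/K}}.
$$

### 3.2 Two-Sample Continuous

The two streams have lengths $N\ge M$ and place $S_i$ and $R_i$ items in bin $i$. The statistic is

$$
\chi^2=\sum_{i=1}^K z_i^2,\qquad z_i=\frac{a_i}{\sqrt{b_i}},\qquad
a_i=S_i\sqrt{\frac MN}-R_i\sqrt{\frac NM},\qquad b_i=S_i+R_i.
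$$

We take "continuous" to mean that the first stream has no repeated values. The proof in [3] uses this implicitly when it asserts that quantile bins have nearly equal counts.

### 3.3 Categorical

Each item is one of $K$ labels, and each label is a bin. The statistic is that of Section 3.2, with labels absent from both streams contributing zero. For $N=M$ it equals $\sum_i(S_i-R_i)^2/(S_i+R_i)$.

## 4 ONE-SAMPLE TEST

Let $c(x)$ be the number of items less than $x$.

**Lemma 4.1.** *With $O(\log N)$ queries to an $\epsilon$-sketch, one can estimate $c(x)$ to within $\epsilon N$.*

*Proof.* The values $c(\pm\infty)$ are known, so let $x$ be real. Set $Q(0)=-\infty$ and $Q(N+1)=+\infty$. Bisection, with the invariant $Q(\text{low})<x\le Q(\text{high})$, finds an $r$ with $Q(r)<x\le Q(r+1)$. Return $r$.

If $r\ge1$, an item of index at least $r-\epsilon N$ is less than $x$, so $c(x)\ge r-\epsilon N$. If $r<N$, an item of index at most $r+1+\epsilon N$ is at least $x$, so $c(x)\le r+\epsilon N$. The two bounds are trivial for $r=0$ and $r=N$, respectively. □

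The rank estimator used in [3] is guaranteed only to within $3\epsilon N$. To cover it as well, we let $\hat c$ be any estimator with error at most $3\epsilon$ times the length of the stream.

### 4.1 One-Sample Algorithm

> **Algorithm 1** (Farrow et al. [3])
> 1. For each bin, set $\hat O_i=\hat c(t_i)-\hat c(t_{i-1})$.
> 2. If $|\hat O_i-N/K|>2\sqrt N$ for some $i$, *reject early*.
> 3. Otherwise compute $\hat\chi^2=\sum_i\hat z_i^2$, and reject if it exceeds the critical value.

**Theorem 4.2.** *Let $\epsilon=1/(300K^2\sqrt N)$. If Algorithm 1 does not reject early, then $|\chi^2-\hat\chi^2|\le0.0804$. If it does, then $\chi^2>1.98^2K$.*

*Proof.* Since $|O_i-\hat O_i|\le6\epsilon N$, each coordinate of $z-\hat z$ is at most $6\epsilon\sqrt{KN}$ in absolute value. The triangle inequality for the Euclidean norm gives

$$
\left|\sqrt{\chi^2}-\sqrt{\hat\chi^2}\right|\le\|z-\hat z\|\le6\epsilon K\sqrt N, \tag{2}
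$$

and the right side equals $1/(50K)$. Without an early rejection, every $|\hat z_i|\le2\sqrt K$, so $\|\hat z\|\le2K$ and

$$
|\chi^2-\hat\chi^2|\le\frac1{50K}\left(4K+\frac1{50K}\right)\le0.0804.
$$

With an early rejection, some $|\hat z_i|>2\sqrt K$, and then $|z_i|>2\sqrt K-1/(50K)\ge1.98\sqrt K$. □

**Remark.** An early rejection agrees with the exact test whenever $\alpha\ge0.001$ and $1\le d\le K-1$. The residuals sum to zero, so Cauchy–Schwarz gives $\sum_{j\ne i}z_j^2\ge z_i^2/(K-1)$. Hence

$$
\chi^2>3.92\,\frac{K^2}{K-1}>3.92(d+2).
$$

For $d=1,\dots,5$, this exceeds the tabulated critical values at $\alpha=0.001$, which are $10.83$, $13.82$, $16.27$, $18.47$ and $20.52$. For $d\ge6$, a chi-square variable $Z$ with $d$ degrees of freedom has $\mathbb E e^{3Z/8}=2^d$. Markov's inequality gives $\Pr[Z\ge3.92(d+2)]\le2^de^{-1.47(d+2)}<0.001$.

### 4.2 Computational Analysis

The sketch occupies $O(K^2\sqrt N\log N)$ words, and the test makes $O(K\log N)$ queries. Upper bounds on $N$ and $K$ suffice to size the sketch, since a more accurate sketch is still an $\epsilon$-sketch.

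Inequality (2) holds for every $\epsilon$ and does not use Step 2. We may therefore omit that step and take $\epsilon=\eta/(6K\sqrt N)$ for any $0<\eta\le1$. The space becomes $O(\eta^{-1}K\sqrt N\log N)$, and the decision agrees with the exact test unless $\sqrt{\chi^2}$ is within $\eta$ of the square root of the critical value.

## 5 TWO-SAMPLE TEST

Let $Q_1$ and $Q_2$ be $\epsilon$-sketches of the two streams, and let $\hat c_2$ be the rank estimator for the second stream.

### 5.1 Two-Sample Algorithm

> **Algorithm 2** (Farrow et al. [3])
> 1. For $0\le i\le K$, set $t_i=Q_1(\max(1,\lceil iN/K\rceil))$.
> 2. For each bin, set $\hat S_i=N/K$ and $\hat R_i=\hat c_2(t_i)-\hat c_2(t_{i-1})$.
> 3. If $|\hat R_i-M/K|>20\sqrt{M/K}$ for some $i$, *reject early*.
> 4. Otherwise compute $\hat\chi^2=\sum_i\hat z_i^2$, and reject if it exceeds the critical value.

One may instead take $t_0=-\infty$ and $t_K=+\infty$, so that every item lies in a bin. The proof covers both conventions.

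**Theorem 5.1.** *Let $\epsilon=1/(320K^2\sqrt N)$. Suppose that $K\ge10$, $N\ge10^8K$, $N\ge M$, and the first stream has no repeated values. If Algorithm 2 does not reject early, then*

$$
|\chi^2-\hat\chi^2|\le\frac{1.25}{\sqrt K}+\frac{50K^{3/2}}{\sqrt N}<0.045K.
$$

*If it does, then $\chi^2>196$.*

*Proof.* Put $\delta=8\epsilon+1/N$ and $\tau=\delta\sqrt{KN}$. The hypotheses give

$$
\tau=\frac1{40K^{3/2}}+\sqrt{\frac KN}<0.0009,\qquad K\delta\le10^{-4}\tau.
$$

*Counts.* The number of first-stream items below $t_i$ lies between $iN/K-\epsilon N-1$ and $iN/K+\epsilon N$. Since $2\epsilon N+1\le\delta N<N/K$, the cut points increase, and $|S_i-\hat S_i|\le2\epsilon N+1$. Also $|R_i-\hat R_i|\le6\epsilon M$. Therefore

$$
|a_i-\hat a_i|\le\delta\sqrt{NM},\qquad |b_i-\hat b_i|\le\delta N,\qquad b_i,\hat b_i\ge\frac NK-\delta N\ge\frac{0.9N}{K}.
$$

*Residuals.* Insert these bounds into (1), using $|\sqrt u-1|\le|u-1|$ for $u\ge0$:

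$$
|z_i-\hat z_i|\le\tfrac{10}9\left(\delta\sqrt{KM}+K\delta|\hat z_i|\right)\le\tfrac{10}9\,\tau\left(1+10^{-4}|\hat z_i|\right). \tag{3}
$$

Since $\hat a_i=\sqrt{N/M}\,(M/K-\hat R_i)$, bin $i$ triggers an early rejection exactly when $|\hat a_i|>20\sqrt{N/K}$.

If no bin does, then every $|\hat z_i|\le20/\sqrt{0.9}<22$, and (3) gives

$$
|z_i^2-\hat z_i^2|=|z_i-\hat z_i|\,|z_i+\hat z_i|\le1.12\tau\,(44+1.12\tau)<50\tau.
$$

Summing over the bins gives $50K\tau$, which is the stated bound.

If bin $i$ does, note that $\hat b_i\le2N/K+|\hat a_i|$, because $M\le N$. As $A^2/(2N/K+A)$ increases with $A>0$,

$$
\hat z_i^2\ge\frac{\hat a_i^2}{2N/K+|\hat a_i|}>\frac{400}{2+20\sqrt{K/N}}>14.1^2.
$$

Now (3) gives $|z_i|\ge(1-10^{-7})|\hat z_i|-10^{-3}>14$, so $\chi^2>196$. □

The hypotheses $N,M\ge10^{14}$ and $10\le K\le1000$ of [3] imply $N\ge10^8K$, so their theorem follows. On that range our bound is at most $1.25K^{-1/2}+5\cdot10^{-6}K^{3/2}$. This function is convex and is below $0.4$ at both endpoints, hence throughout.

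An early rejection is certified whenever the critical value is at most $196$; the corresponding figure in [3] is $99$. For larger critical values, neither analysis justifies Step 3 with the constant $20$. That step can be omitted, because (3) does not depend on it. Taking norms in (3) gives, for all streams satisfying the hypotheses,

$$
\left|\sqrt{\chi^2}-\sqrt{\hat\chi^2}\right|\le\tfrac{10}9K\delta\left(\sqrt M+\sqrt{\hat\chi^2}\right).
$$

### 5.2 Computational Analysis

The two sketches are built separately and together occupy $O(K^2\sqrt N\log N)$ words. The test makes $K+1$ queries to $Q_1$ and $O(K\log N)$ queries to $Q_2$.

## 6 CATEGORICAL DATA

The following theorem implies [3, Theorem 6.2], since $\min(K,N/K)\le\min(K,\sqrt N)$. The algorithm reads the first stream and then the second. This includes algorithms that sketch the streams separately with shared randomness.

**Theorem 6.1.** *Let $K\ge3$ and $N\ge6$. Suppose that a one-pass algorithm, given any two streams of length $N$ over $K$ labels, outputs a value in $[\chi^2/2,\,2\chi^2]$ with probability at least $3/4$. Then it uses $\Omega(\min(K,\sqrt N))$ bits.*

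*Proof.* Let $n=\min(\lfloor(K-1)/2\rfloor,\lfloor\sqrt{N/6}\rfloor)$. We use labels $(i,0)$ and $(i,1)$ for $1\le i\le n$, and one padding label. Given $x\in\{0,1\}^n$ and an index $j$, form two streams:

- The first begins with $(1,x_1),\dots,(n,x_n)$, and the second with $(1,0),\dots,(n,0)$.
- Both continue with $3n$ copies each of $(i,0)$ and $(i,1)$, for every $i\ne j$.
- Both are padded to length $N$, which is possible since $n+6n(n-1)\le N$.

An index $i$ with $x_i=0$ contributes nothing to $\chi^2$. An index with $x_i=1$ contributes $2$ if $i=j$, and $2/(6n+1)$ otherwise. Thus $\chi^2<1/3$ when $x_j=0$, and $\chi^2\ge2$ when $x_j=1$. A factor-2 approximation determines $x_j$.

Choose $x$ uniformly at random. Let $\omega$ be the algorithm's random bits, and let $W$ be its $s$-bit state after the first $n$ items. The state does not depend on $j$, and the remaining input does not depend on $x$. Hence each $x_j$ can be recovered from $(W,\omega)$ with probability at least $3/4$. With $h$ denoting binary entropy, subadditivity and Fano's inequality give

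$$
n-s\le H(x\mid W,\omega)\le\sum_{j=1}^nH(x_j\mid W,\omega)\le n\,h(1/4)<0.82n.
$$

Therefore $s>0.18n$. □

## 7 CONCLUSIONS

The accuracy guarantees of Farrow et al. follow from the fact that a small error in the counts causes a small error in the residuals. Bounding that error before squaring removes the expansions in the original proofs and widens the range of the two-sample theorem. It also shows that, in the one-sample case, $O(K\sqrt N\log N)$ words suffice to estimate $\sqrt{\chi^2}$ to within any fixed additive constant. We have not determined whether this amount of space is necessary.

## REFERENCES

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian. 2015. Sketching, Embedding, and Dimensionality Reduction for Information Spaces. arXiv:1503.05225.

[2] F. Ablayev. 1996. Lower bounds for one-way probabilistic communication complexity and their application to space complexity. *Theoretical Computer Science* 157, 2, 139–159.

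[3] E. Farrow, J. Li, F. Zaki, and A. Lall. Accessible Streaming Algorithms for the Chi-Square Test. Denison University.

[4] M. Greenwald and S. Khanna. 2001. Space-Efficient Online Computation of Quantile Summaries. In *SIGMOD*.

[5] S. Guha, P. Indyk, and A. McGregor. 2008. Sketching information divergences. *Machine Learning* 72, 5–19.

[6] I. Kremer, N. Nisan, and D. Ron. 1999. On randomized one-round communication complexity. *Computational Complexity* 8, 1, 21–49.

[7] A. Lall. 2015. Data streaming algorithms for the Kolmogorov-Smirnov test. In *IEEE Big Data*.

[8] C. J. Lebeda and J. Tětek. 2024. Testing Identity of Distributions under Kolmogorov Distance in Polylogarithmic Space. arXiv:2410.22123.

[9] I. Vajda. 2009. On metric divergences of probability measures. *Kybernetika* 45, 6, 885–900.
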